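# Local Error Estimators for Stopping the Conjugate Gradient Algorithm Are Equivalent to Local Preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** A good preconditioner supplies a reliable and efficient estimate of the algebraic error, and hence a stopping criterion for the conjugate gradient algorithm. We prove converses, valid for every symmetric positive definite matrix, for estimates computed from the current residual. Firstly, suppose that the squared estimate is a sum of nonnegative local indicators, which may be nonlinear and discontinuous, and that it is accurate up to a factor $\rho$. Then some linear preconditioner acting on the same local data has condition number at most $\rho^2$. Versions for tests at a single tolerance and for subdomain-based norms lose a logarithmic factor, which is sharp. Secondly, any program that evaluates a reliable estimator, Lipschitz continuous in the energy norm, can be turned into a randomized solver of comparable cost per step. Its rate depends only on the Lipschitz constant. As an application, we consider two-dimensional Poisson problems with $J$ interior inclusions of conductivity $\alpha\ge1$, at fixed degree on quasi-uniform meshes. The best local estimator has $\rho\asymp\sqrt\alpha/h$ if it may also use fewer than $J$ global linear functionals, and $\rho\asymp1/h$ if it may use $J$ of them.

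## 1. Introduction

A finite element solution computed by an iterative method carries a discretization error and an algebraic error. The iteration should end once the second is somewhat smaller than the first, and detecting that moment requires an estimate of the algebraic error. Up to constants, the estimate is reliable if it bounds the error from above and efficient if it bounds the error from below. We call the ratio of the two constants the *gap*. A criterion with gap $\rho$ that never stops too early may demand an error $\rho$ times smaller than necessary.

For the conjugate gradient algorithm (CG), the estimate of Hestenes and Stiefel [10] is widely used [1]. It needs a delay, which is chosen heuristically [12]. Guaranteed bounds can be obtained by multilevel reconstruction [16], and the difficulty of dispensing with Galerkin orthogonality in residual estimators is discussed in [17]. That preconditioners give estimators is well known; see [11] for a general framework. The closest result to a converse that we know is due to Miraçi, Papež and Vohralík [13]. They construct a multilevel estimator and a solver together, and show that efficiency of the one is equivalent to contraction of the other.

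Guo, de Sturler and Warburton [9] seek a criterion that is inexpensive and robust with respect to the mesh, the degree and the diffusion coefficient. They compare a weighted residual norm with an indicator derived from the residual. This works well when the solver converges rapidly. With three inclusions of conductivity $10^6$, however, it stops at 33 to 94 times the discretization error. They recover reliable termination by deflation, or by testing subdomains separately, and they leave open when the subdomain test is needed.

Our goal is to decide whether an ingenious criterion can be robust when no good preconditioner of similar structure exists. For three broad classes of estimators, it cannot.

Firstly, we consider sums of local indicators. The indicators may be any nonnegative Borel functions of the local data, so they may contain limiters, local iterations or learned models. The smallest gap in this class is *exactly* the square root of the smallest condition number attainable by a linear preconditioner on the same data (Theorem 3.1). Up to a logarithm of the number of indicators, this persists for tests that work, with a margin, at only one tolerance (Theorem 3.2).

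Secondly, we consider norms assembled from linear maps by sums, maxima and other monotone norms. Subdomain-based criteria are of this kind. Reweighting the same linear maps gives a preconditioner, again with a logarithmic loss (Theorem 3.3). Both logarithms are necessary (Proposition 3.4).

Thirdly, we drop all structure and assume only reliability and Lipschitz stability. The program that evaluates the estimator then yields a nonlinear solver (Theorem 3.5).

We apply the first two results to separated inclusions with a two-valued coefficient. The weighted norm of [9] loses a contrast-dependent factor precisely when the inclusions are the better conductors. In that case no bounded number of subdomains removes the factor. One flux sum per inclusion removes it, and fewer global functionals cannot (Theorem 4.2 and Corollary 4.3).

The proofs combine semidefinite duality with a comparison of two Gaussian residuals. The formulation of optimal scaling as a semidefinite program is standard [4]. The Gaussian rounding in Theorem 3.3 is modelled on [14] and on the little Grothendieck theorem [18]. Theorem 3.5 uses reverse-mode differentiation [2, 8]. The benefit of deflation for high contrast is known [15, 22]; the new part of section 4 is the lower bound for nonlinear criteria. Recent work on the limits of Krylov methods [6, 19] concerns the cost of solving rather than of estimating.

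The results have limits. The gap is a worst-case ratio of errors, not a count of wasted iterations. The linear preconditioners are shown to exist, but we do not bound their setup cost. We do not treat estimates that use the history of the iteration, such as Gauss–Radau bounds, or that hold only with high probability for each residual [21]. Arithmetic is exact throughout.

Section 2 fixes the setting and reviews the criteria. Section 3 derives preconditioners and solvers from them, section 4 treats highly variable coefficients, and section 5 concludes. Supporting lemmas are in Appendix A.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_D$ for the $L^2(D)$ norm, and $\preceq$ for the semidefinite order.

## 2. Formulation

Consider $-\nabla\cdot(\kappa\nabla u)=f$ in a polygon $\Omega\subset\mathbb R^2$, with $u=0$ on $\partial\Omega$. The energy norm is given by $\|v\|_E^2=\int_\Omega\kappa|\nabla v|^2$. Let $V$ be a conforming finite element space of degree $N$, with Lagrange basis $\phi_1,\dots,\phi_n$. The Galerkin solution $u_h$ corresponds to the linear system $Ax=b$.

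An iterate $x_k$ represents a function $u_h^k$ and has the residual $r_k=b-Ax_k$. For $v\in V$ with nodal values $v_i$, put $r(v)=\sum_i r_iv_i$ and

$$
\|r\|_*=(r^TA^{-1}r)^{1/2}=\max_{0\ne v\in V}\frac{r(v)}{\|v\|_E}.
$$

The algebraic error is $\|u_h-u_h^k\|_E=\|x-x_k\|_A=\|r_k\|_*$.

A criterion compares an estimate $\eta(r_k)$ of this error with a tolerance, which we regard as given. We say that $\eta$ has gap at most $\rho$ if, after multiplication by a positive constant,

$$
\|r\|_*\le\eta(r)\le\rho\|r\|_*\qquad\text{for all }r. \tag{2.1}
$$

A symmetric preconditioner $M$ has $\operatorname{cond}(MA)\le K$ if, after scaling,

$$
A^{-1}\preceq M\preceq KA^{-1}. \tag{2.2}
$$

In that case $(r^TMr)^{1/2}$ has gap at most $\sqrt K$. Section 3 reverses this implication, and it uses only that $A$ is symmetric positive definite.

### 2.1. Residuals of the conjugate gradient algorithm

One might hope that (2.1) asks too much, since a criterion only meets the residuals that CG produces. Lemma A.3 shows otherwise. Fix any step $k$ smaller than the number of distinct eigenvalues of the matrix, preconditioned or not. As $b$ varies, $r_k$ takes almost every value in $\mathbb R^n$.

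Theorems 3.1 and 3.2 need their hypotheses only almost everywhere, and the estimators in Theorems 3.3 and 3.5 are continuous. In all four it therefore suffices to assume the error bounds for the $k$-th CG residual, for every right-hand side.

### 2.2. Survey of criteria

**Weighted and subdomain norms.** Let $\kappa_i$ be the largest value of $\kappa$ on the elements containing node $i$, and put $\|y\|_w^2=\sum_iy_i^2/\kappa_i$. In [9] the residual is split as $r_k=R_k+F_k$, where $R_k$ and $F_k$ are the element residuals and the flux jumps tested with the basis. The nodes are partitioned into $P$ sets, and a superscript $p$ denotes restriction to the $p$-th set. The iteration stops when

$$
\|r_k^p\|_w\le\tau\big(\|R_k^p\|_w+\|F_k^p\|_w\big),\qquad p=1,\dots,P. \tag{2.3}
$$

The case $P=1$ is the global criterion.

**Estimators of the total error.** Let $\phi_i^*\in L^2(\Omega)$ form a locally supported dual basis. Let $C_I$ be the energy norm of the projection $v\mapsto\sum_i(\phi_i^*,v)\phi_i$. For the load $f=\sum_ir_i\phi_i^*$, the approximation $0$ has residual $r$, and its total error satisfies

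$$
\|r\|_*\le\|u\|_E\le C_I\|r\|_*.
$$

Suppose that an estimator of the total error has gap $\rho$ for these loads without assuming Galerkin orthogonality. It then satisfies (2.1) with gap $C_I\rho$, so the results below also apply to such estimators.

**The Hestenes–Stiefel estimate.** For $\|x_{k+d}-x_k\|_A$, a converse follows from a known result. If this estimate has gap $\rho$ at $k=0$ for every $b$, then $d$ steps always reduce the squared error by the factor $1-\rho^{-2}$.

Greenbaum [7] proved that the worst reduction of the error in $d$ steps equals $\min\|p(A)\|$, taken over polynomials of degree at most $d$ with $p(0)=1$. For the minimizer, the polynomial preconditioner $M=A^{-1}(I-p(A)^2)$ has $\operatorname{cond}(MA)\le\rho^2$.

## 3. Preconditioners derived from the criteria

Fix matrices $B_j\in\mathbb R^{n_j\times n}$, $j=1,\dots,m$. The vector $B_jr$ is the data available to the $j$-th indicator. Typically it lists the residual entries on a patch, possibly together with some coarse-level moments.

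### 3.1. Sums of local indicators

The linear preconditioners that act on these data form the space

$$
\mathcal M=\Big\{\sum_{j=1}^mB_j^TC_jB_j:\ C_j=C_j^T\in\mathbb R^{n_j\times n_j}\Big\}.
$$

Applying one of them requires the maps $B_j$, their transposes, and $O(\sum_jn_j^2)$ further operations.

**Theorem 3.1.** *Let $\psi_1,\dots,\psi_m$ be Borel functions, each nonnegative or of at most polynomial growth. Suppose that*

$$
\|r\|_*^2\le\sum_{j=1}^m\psi_j(B_jr)\le\rho^2\|r\|_*^2\qquad\text{for almost every }r. \tag{3.1}
$$

*Then some $M\in\mathcal M$ satisfies $A^{-1}\preceq M\preceq\rho^2A^{-1}$. Consequently, the least gap of an estimator with $\eta(r)^2=\sum_j\psi_j(B_jr)$ equals the least value of $\operatorname{cond}(MA)^{1/2}$ over positive definite $M\in\mathcal M$.*

*Proof.* We apply Lemma A.1. Let $X$ and $Y$ be positive definite, with $\operatorname{tr}(MX)\le\operatorname{tr}(MY)$ for all $M\in\mathcal M$. Since the matrices $C_j$ are arbitrary, this means

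$$
B_jXB_j^T=B_jYB_j^T,\qquad j=1,\dots,m. \tag{3.2}
$$

Let $g$ and $g'$ be centered Gaussian vectors with covariances $X$ and $Y$. By (3.2), $B_jg$ and $B_jg'$ have the same distribution. Thus each indicator has the same expectation at $g$ as at $g'$.

Both vectors have densities, so (3.1) holds for them almost surely. Therefore

$$
\operatorname{tr}(A^{-1}X)=\mathbb E\|g\|_*^2
\le\sum_j\mathbb E\,\psi_j(B_jg)
=\sum_j\mathbb E\,\psi_j(B_jg')
\le\rho^2\operatorname{tr}(A^{-1}Y).
$$

Lemma A.1 now gives $M$. Conversely, any $M\in\mathcal M$ defines admissible indicators $\psi_j(y)=y^TC_jy$. ∎

For indicators that are smooth at the origin, a Taylor expansion would give the same conclusion. Sums of norms, maxima and indicators defined by local iterations generally lack this smoothness.

A stopping test needs less than (3.1), since it only has to recognize one error level. The next theorem covers this situation.

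**Theorem 3.2.** *Let $\varepsilon>0$ and $\rho>1$, and let $\psi_1,\dots,\psi_m\ge0$ be Borel functions. Suppose that, for almost every $r$,*

$$
\sum_j\psi_j(B_jr)\le1\ \text{ if }\|r\|_*\le\varepsilon,\qquad
\sum_j\psi_j(B_jr)\ge2\ \text{ if }\|r\|_*\ge\rho\varepsilon .
$$

*Then some $M\in\mathcal M$ satisfies (2.2) with $K=76\rho^2\log(12m)$.*

*Proof.* Replacing $\psi_j$ by $\min(\psi_j,2)$ preserves the hypotheses. We may thus assume that $\Psi(r)=\sum_j\psi_j(B_jr)$ is at most $2m$.

Take $X,Y,g,g'$ as in the previous proof. Scale $X$ and $Y$ by a common factor so that

$$
\operatorname{tr}(A^{-1}Y)=\frac{\varepsilon^2}{4\log(12m)}.
$$

Lemma A.2(ii), applied to $A^{-1/2}g'$, and Markov's inequality give

$$
\mathbb P(\|g'\|_*>\varepsilon)\le\frac{\sqrt2}{12m}<\frac1{8m}.
$$

Hence $\mathbb E\Psi(g)=\mathbb E\Psi(g')\le5/4$. By the second hypothesis, $\mathbb P(\|g\|_*\ge\rho\varepsilon)\le5/8$. Lemma A.2(iii) with $t=\rho\varepsilon$ then yields

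$$
\tfrac38e^{-1/2}\le\Big(1+\frac{\operatorname{tr}(A^{-1}X)}{\rho^2\varepsilon^2}\Big)^{-1/2}.
$$

It follows that $\operatorname{tr}(A^{-1}X)\le19\rho^2\varepsilon^2=K\operatorname{tr}(A^{-1}Y)$, and Lemma A.1 applies. ∎

In particular, the theorem covers every criterion that stops when $m$ measurable local tests all pass. Set $\psi_j=0$ where test $j$ passes and $\psi_j=2$ where it fails.

### 3.2. Subdomain-based and nested norms

For large subdomains or high degrees, dense matrices $C_j$ are expensive. If the indicators are norms, scalar weights suffice, and the way in which the indicators are combined can be much more general.

**Theorem 3.3.** *Let $\Phi:[0,\infty)^m\to[0,\infty)$ be convex, positively homogeneous and nondecreasing in each variable. Suppose that*

$$
\eta(r)=\Phi(\|B_1r\|,\dots,\|B_mr\|)
$$

*satisfies (2.1). Then there are weights $c_j\ge0$ such that $M=\sum_jc_jB_j^TB_j$ satisfies (2.2) with $K=2\pi\rho^2\log(2m)$.*

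*Proof.* We may assume that no $B_j$ is zero. We apply Lemma A.1 to the closed cone generated by the matrices $B_j^TB_j$. Let $X$ and $Y$ be positive definite, with

$$
\sigma_j^2:=\operatorname{tr}(B_jXB_j^T)\le\operatorname{tr}(B_jYB_j^T)=:(\sigma_j')^2\qquad\text{for all }j.
$$

Let $g$ and $g'$ be centered Gaussian vectors with these covariances, and put $\zeta=\max_j\|B_jg\|/\sigma_j$. Jensen's inequality and Lemma A.2(ii) give $\exp(\mathbb E\zeta^2/4)\le\sqrt2\,m$. By reliability, homogeneity and monotonicity,

$$
\operatorname{tr}(A^{-1}X)\le\mathbb E\,\eta(g)^2
\le\mathbb E\zeta^2\,\Phi(\sigma)^2
\le4\log(2m)\,\Phi(\sigma')^2.
$$

Lemma A.2(i), convexity and efficiency give

$$
\sqrt{2/\pi}\,\Phi(\sigma')
\le\Phi\big(\mathbb E\|B_1g'\|,\dots,\mathbb E\|B_mg'\|\big)
\le\mathbb E\,\eta(g')
\le\rho\operatorname{tr}(A^{-1}Y)^{1/2}.
$$

Combining the two bounds verifies the hypothesis of Lemma A.1. ∎

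This preconditioner costs one application of the maps $B_j$ and one of their transposes. With it, CG needs $O(\rho\sqrt{\log(2m)})$ steps per digit of accuracy.

**Proposition 3.4.** *For every $\varrho\ge1$ and every integer $l\ge1$, there are a matrix $A$ and $m\le2\cdot5^l$ row vectors $B_j$ with the following properties. The estimator $\max_j|B_jr|$ has gap less than $3\varrho$, while every positive definite $M\in\mathcal M$ has $\operatorname{cond}(MA)\ge l\varrho^2$. Thus the order $\rho^2\log m$ in Theorems 3.2 and 3.3 is sharp.*

*Proof.* Let $A=I$ on $\mathbb R\times\mathbb R^l$. Choose a $\frac12$-net $\mathcal N$ of the unit sphere of $\mathbb R^l$ with at most $5^l$ points. Take the rows $(\pm\varrho,v^T)$, $v\in\mathcal N$. For $r=(t,y)$,

$$
\tfrac12\|r\|\le\max_j|B_jr|=\varrho|t|+\max_{v\in\mathcal N}|v^Ty|\le\sqrt2\,\varrho\|r\|.
$$

Let $M=\sum_jc_jB_j^TB_j$ be positive definite, and put $c=\sum_jc_j$. The first diagonal entry of $M$ is $\varrho^2c$, and the remaining $l$ diagonal entries sum to $c$. Hence $\lambda_{\max}(M)\ge\varrho^2c$ and $\lambda_{\min}(M)\le c/l$. ∎

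### 3.3. Stable estimators of arbitrary structure

We now allow any finite program with real constants, the four arithmetic operations, square roots, and branching on signs. We assume stability, as is customary for a posteriori estimators [5]:

$$
\eta(0)=0,\qquad \eta(r)\ge\|r\|_*,\qquad|\eta(r)-\eta(r')|\le L\|r-r'\|_*. \tag{3.3}
$$

These conditions imply (2.1) with $\rho=L$. Conversely, every norm that satisfies (2.1) satisfies (3.3) with $L=\rho$.

**Theorem 3.5.** *Suppose that a program evaluates $\eta$ in at most $S$ operations on every input, and that (3.3) holds. From the program and $L$ alone, one can construct a randomized iteration for $Ax=b$ with*

$$
\mathbb E\|x-x_k\|_A^2\le\Big(1-\frac1{4L^2}\Big)^k\|x-x_0\|_A^2.
$$

*Each step uses one product with $A$ and $O(S+n)$ other operations, counting random draws.*

*Proof.* Let $r\ne0$ be the current residual. Draw independently a standard Gaussian vector $\xi$ and two numbers $s,t$ uniform on $(0,1)$. Put

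$$
z=\frac{s\,\eta(r)}{4L^2\eta(\xi)}\,\xi,\qquad y=\nabla\eta(z+tr).
$$

The direction of $z$ is uniform, and given $\xi$ its length is uniform on an interval. Thus $z$ and $z+tr$ have densities. By Lemma A.4, the gradient exists almost surely and costs $O(S+n)$ operations.

From (3.3) we have $L\ge1$, $\|z\|_*\le\|r\|_*/(4L)$ and $\|y\|_A\le L$. The function $t\mapsto\eta(z+tr)$ is Lipschitz continuous, so integration in $t$ gives

$$
\mathbb E\,y^Tr=\mathbb E\big[\eta(z+r)-\eta(z)\big]
\ge\|r\|_*-(1+L)\,\mathbb E\|z\|_*
\ge\tfrac12\|r\|_*.
$$

Add $(y^Tr/y^TAy)\,y$ to the iterate, or leave it unchanged if $y=0$. This lowers the squared error by at least $(y^Tr)^2/L^2$. By Jensen's inequality, the expected decrease is at least $\|r\|_*^2/(4L^2)$. The product $Ay$ also updates the residual. ∎

Consider any family of systems with $O(n)$ cost per product. If it has an estimator of linear cost with $L$ bounded, then it also has a solver of linear expected cost per digit.

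## 4. Highly variable piecewise constant coefficients

Section 3 reduces lower bounds for nonlinear criteria to lower bounds for matrices. Call a symmetric matrix $M_0$ *$H$-local* if $(M_0)_{ii'}=0$ whenever $\operatorname{supp}\phi_i\cup\operatorname{supp}\phi_{i'}$ has diameter greater than $H$.

### 4.1. A lower bound for local preconditioners

The following theorem makes no explicit assumption on the degree or the shape of the elements.

**Theorem 4.1.** *Let $M$ satisfy (2.2). Suppose that there are an $H$-local matrix $M_0$ and a matrix $Z\in\mathbb R^{n\times\nu}$ such that $r^TMr=r^TM_0r$ whenever $Z^Tr=0$.*

*Let $Q_1,\dots,Q_{\nu+1}\subset\Omega$ be disjoint squares of side $s$ on which $\kappa\ge\kappa_0$. Suppose that functions $\theta_j\in V$ satisfy $\theta_j=\delta_{jl}$ on $Q_l$ and*

$$
\Big\|\sum_jc_j\theta_j\Big\|_E^2\le\Gamma\sum_jc_j^2\qquad\text{for all }c.
$$

*If $q=\lfloor s/(4H)\rfloor$ satisfies $q^2\ge\max(1,2\nu)$, then*

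$$
K\ge\frac{\kappa_0q^2}{64\,\Gamma}.
$$

*Proof.* Divide each $Q_j$ into $q^2$ cells of side $a=s/q\ge4H$. In each cell $T$, identified with $[0,a]^2$, take the small squares

$$
T'=[a/4,3a/8]^2,\qquad T''=[5a/8,3a/4]^2.
$$

Any two small squares are more than $H$ apart. For a small square $D$, let $r_D$ be the vector for which $r_D(v)$ is the mean of $v$ over $D$. Locality gives $r_D^TM_0r_{D'}=0$ for $D\ne D'$. Write $\mu(D)=r_D^TM_0r_D$.

The Poincaré inequality on $T$ gives

$$
|r_{T'}(v)-r_{T''}(v)|\le\frac{16}{\pi}\|\nabla v\|_T\le8\|\nabla v\|_T.
$$

With $\beta=64/\kappa_0$, the Cauchy–Schwarz inequality yields

$$
\Big\|\sum_Ta_T(r_{T'}-r_{T''})\Big\|_*^2\le\beta\sum_Ta_T^2 \tag{4.1}
$$

for all coefficients $a_T$.

Call $T$ bad if $\mu(T')+\mu(T'')>K\beta$. There are at most $\nu$ bad cells. Otherwise we could choose coefficients $a_T$, not all zero and supported on bad cells, such that the vector $r$ in (4.1) satisfies $Z^Tr=0$. This would give

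$$
r^TMr=r^TM_0r>K\beta\sum_Ta_T^2\ge K\|r\|_*^2,
$$

contrary to (2.2).

In each $Q_j$ we can therefore select $t=q^2-\nu\ge q^2/2$ small squares with $\mu(D)\le K\beta/2$. Let $r^{(j)}$ be the sum of their vectors $r_D$. Choose $c\in\mathbb R^{\nu+1}$ with $\|c\|=1$ such that $r=\sum_jc_jr^{(j)}$ satisfies $Z^Tr=0$. Then $r(\sum_jc_j\theta_j)=t$, and hence

$$
\frac{t^2}{\Gamma}\le\|r\|_*^2\le r^TM_0r\le\frac{tK\beta}2.
$$

Thus $K\ge2t/(\beta\Gamma)\ge q^2/(\beta\Gamma)$. ∎

### 4.2. The best local criterion for inclusions

**Assumption.** The inclusions $\Omega_1,\dots,\Omega_J$, $J\ge1$, are connected Lipschitz polygons whose closures are disjoint and contained in $\Omega$. The background $\Omega_0$ is connected and Lipschitz. We have $\kappa=\alpha>0$ on the inclusions and $\kappa=1$ on $\Omega_0$. The degree $N$ is fixed. The meshes are affine, shape regular and quasi-uniform, and they resolve the inclusions.

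Fix $\ell\ge2$ and an integer $\nu\ge0$. Consider the estimators of Theorem 3.1 in which each indicator reads two kinds of data:

- the residual entries of a set of basis functions whose supports together have diameter at most $\ell h$;
- the numbers $Z^Tr$, where $Z\in\mathbb R^{n\times\nu}$ is arbitrary but common to all indicators.

Let $\rho_{\min}$ be the infimum of their gaps.

**Theorem 4.2.** *Under the Assumption, for $h\le h_0$,*

$$
\rho_{\min}\asymp
\begin{cases}
\sqrt\alpha/h,&\alpha\ge1\text{ and }\nu<J,\\
1/h,&\alpha\le1\text{ or }\nu\ge J.
\end{cases}
$$

*The threshold $h_0$ and the implied constants are independent of $h$ and $\alpha$. If $\alpha\le1$ or $\nu<J$, the order is attained by $\|r\|_w$. Otherwise it is attained by*

$$
\eta_J(r)^2=h^{-2}\|r\|_w^2+\sum_{j=1}^J\Big(\sum_{\text{nodes }i\in\overline\Omega_j}r_i\Big)^2.
$$

*Proof.* We begin with the lower bounds. By Theorem 3.1, an estimator with gap $\rho$ gives a matrix $M$ that satisfies (2.2) with $K=\rho^2$. On $\ker Z^T$, its quadratic form agrees with that of an $\ell h$-local matrix.

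Suppose that $\alpha\ge1$ and $\nu<J$. Fix squares of equal size inside $\nu+1$ inclusions. For each of these inclusions, fix a Lipschitz function that equals one on it and vanishes on the other inclusions and on $\partial\Omega$. Let $\theta_j$ be its lowest-order nodal interpolant. The gradient of $\theta_j$ is uniformly bounded and vanishes on all inclusions, so $\Gamma\le C$. Theorem 4.1 with $\kappa_0=\alpha$ gives $\rho^2\ge c\alpha/h^2$ for small $h$.

For arbitrary $\alpha$ and $\nu$, fix instead $\nu+1$ squares in the background. Interpolate cutoff functions that equal one near these squares and have disjoint compact supports in $\Omega_0$. Theorem 4.1 with $\kappa_0=1$ gives $\rho^2\ge c/h^2$.

For the upper bounds, scaling on each element gives

$$
c\|v\|_E^2\le\sum_i\kappa_iv_i^2\le Ch^{-2}\int_\Omega\kappa v^2,\qquad v\in V. \tag{4.2}
$$

We also have $\int_\Omega\kappa v^2\le C\max(1,\alpha)\|v\|_E^2$. For $\alpha\ge1$ this is the Friedrichs inequality on $\Omega$. For $\alpha\le1$, use $\int_\Omega\kappa v^2\le\|v\|_{\Omega_0}^2+\alpha\|v\|_\Omega^2$ and the Friedrichs inequalities on $\Omega_0$ and $\Omega$. By duality,

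$$
c\|r\|_w\le\|r\|_*\le Ch^{-1}\max(1,\sqrt\alpha)\,\|r\|_w. \tag{4.3}
$$

It remains to treat $\eta_J$ for $\alpha\ge1$. Let $z_j\in V$ equal one at the nodes in $\overline\Omega_j$ and zero at the other nodes. Its gradient is supported on $O(1/h)$ background elements, so $\|z_j\|_E^2\le C/h$. Together with (4.3), this gives $\eta_J(r)\le Ch^{-1}\|r\|_*$.

Given $v\in V$, let $\bar v_j$ be its mean on $\Omega_j$, and put $v'=v-\sum_j\bar v_jz_j$. Scaling and the Poincaré and Friedrichs inequalities give $\sum_j\bar v_j^2\le C\|v\|_E^2$ and

$$
\sum_i\kappa_i(v_i')^2
\le Ch^{-2}\Big(\alpha\sum_j\|v-\bar v_j\|_{\Omega_j}^2+\|v\|_\Omega^2\Big)
\le Ch^{-2}\|v\|_E^2.
$$

Therefore $|r(v)|\le|r(v')|+\sum_j|\bar v_j|\,|r(z_j)|\le C\eta_J(r)\|v\|_E$. This shows that $\|r\|_*\le C\eta_J(r)$. ∎

### 4.3. Subdomain-based stopping criterion

The thresholds in (2.3) depend on the iterate and the load. This dependence does not avoid the lower bound.

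**Corollary 4.3.** *Under the Assumption, let $\alpha\ge1$, $h\le h_0$ and $0<\tau<1$, and take any partition of the nodes into $P$ sets. Let $u_h$ be the Galerkin solution for a load $f_0$, and suppose that all right-hand sides of (2.3) are positive at $u_h$.*

*Then there are two loads in $f_0+V$ such that (2.3), evaluated at the same function $u_h$, holds for the first and fails for the second, although the corresponding residuals $r$ and $r'$ satisfy*

$$
\|r\|_*\ge c\,\frac{1-\tau}{1+\tau}\,\frac{\sqrt\alpha}{h\sqrt{\log(2P)}}\,\|r'\|_*.
$$

*The constant $c>0$ depends only on the geometry, the degree and the mesh regularity.*

*Proof.* Let $\tau t_p$ be the right-hand sides of (2.3) for $f_0$, and define

$$
\eta(r)=\max_p\frac{\|r^p\|_w}{t_p}.
$$

Let $\rho$ be the gap of this norm. Theorem 3.3 with $m=P$ gives a diagonal preconditioner, which is $2h$-local. Theorem 4.1, applied as above with $\nu=0$, gives $2\pi\rho^2\log(2P)\ge c\alpha/h^2$.

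The mass matrix is invertible, so every $r$ is the residual of $u_h$ for some load in $f_0+V$. This change of load adds $r$ to $R$ and leaves $F$ unchanged. By the triangle inequality, (2.3) holds if $\eta(r)\le\tau/(1+\tau)$ and fails if $\eta(r)>\tau/(1-\tau)$.

Let $r$ maximize $\|\cdot\|_*$ subject to $\eta(r)=\tau/(1+\tau)$. Let $r'$ minimize it subject to $\eta(r')=2\tau/(1-\tau)$. Then

$$
\frac{\|r\|_*}{\|r'\|_*}=\frac{\rho\,(1-\tau)}{2(1+\tau)},
$$

which proves the claim. ∎

A subdomain test can thus prevent premature termination by being stricter, as the experiments in [9] illustrate. With a bounded number of subdomains, its gap is still at least of the same order as that of the global weighted norm.

## 5. Conclusion

For sums of local indicators, estimating the algebraic error and preconditioning are the same problem, with no loss in the constants. Local tests at one tolerance and subdomain-based norms gain at most a logarithmic factor over linear preconditioners. Stable estimators of any structure yield solvers of comparable cost.

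For separated inclusions, this identifies when the global weighted norm needs a contrast correction and what the correction must contain. It is needed when the inclusions are much better conductors than the background, and it requires one global functional for each of them.

We do not know whether stability can be removed from Theorem 3.5, or whether its solver can always be made linear at comparable cost. It is also open whether Theorem 3.2 holds without the margin between the two threshold values.

## Appendix A. Supporting lemmas

**Lemma A.1.** *Let $\mathcal C$ be a closed convex cone of symmetric matrices, and let $K>0$. Suppose that*

$$
\operatorname{tr}(A^{-1}X)\le K\operatorname{tr}(A^{-1}Y)
$$

*for all positive definite $X,Y$ that satisfy $\operatorname{tr}(MX)\le\operatorname{tr}(MY)$ for every $M\in\mathcal C$. Then some $M\in\mathcal C$ satisfies (2.2).*

*Proof.* The hypothesis extends to semidefinite $X$ and $Y$: add $\delta I$ to both and let $\delta\to0$.

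Fix $K'>K$, and suppose that no $M\in\mathcal C$ satisfies $A^{-1}\prec M\prec K'A^{-1}$. Then the convex set

$$
\{(M-A^{-1},\,K'A^{-1}-M):M\in\mathcal C\}
$$

is disjoint from the open cone of pairs of positive definite matrices. Separation gives $X,Y\succeq0$, not both zero, such that

$$
\operatorname{tr}\big(X(M-A^{-1})\big)+\operatorname{tr}\big(Y(K'A^{-1}-M)\big)\le0\qquad\text{for all }M\in\mathcal C.
$$

Scaling $M$ shows that $\operatorname{tr}(MX)\le\operatorname{tr}(MY)$. Taking $M=0$ and using the hypothesis, we obtain

$$
K'\operatorname{tr}(A^{-1}Y)\le\operatorname{tr}(A^{-1}X)\le K\operatorname{tr}(A^{-1}Y).
$$

This forces $X=Y=0$, a contradiction. Finally, let $K'\downarrow K$ and pass to a convergent subsequence of the resulting matrices $M$. ∎

**Lemma A.2.** *Let $y$ be a centered Gaussian vector with $\mathbb E\|y\|^2=\sigma^2>0$. Then*

- (i) $\mathbb E\|y\|\ge\sqrt{2/\pi}\,\sigma$;
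- (ii) $\mathbb E\exp\big(\|y\|^2/(4\sigma^2)\big)\le\sqrt2$;
- (iii) $\mathbb E\exp\big(-\|y\|^2/(2t^2)\big)\le(1+\sigma^2/t^2)^{-1/2}$ *for $t>0$.*

*Proof.* Write $\|y\|^2=\sigma^2\sum_ia_i\xi_i^2$, where the $\xi_i$ are independent standard normal variables, $a_i\ge0$ and $\sum_ia_i=1$. Concavity of the square root gives (i). Convexity of the exponential gives (ii). The expectation in (iii) equals $\prod_i(1+a_i\sigma^2/t^2)^{-1/2}$, and expanding the product gives the bound. ∎

The next construction is in the spirit of Scott's choice of Lanczos starting vectors [20].

**Lemma A.3.** *Let $A$ have more than $k$ distinct eigenvalues, and let $r$ have a nonzero component in every eigenspace. Then $r$ is the $k$-th residual of CG, started from zero, for some right-hand side.*

*Proof.* The function $z\mapsto r^T(A-zI)^{-1}r$ has a zero between any two consecutive eigenvalues. Choose $k$ distinct zeros $z_1,\dots,z_k$, and put

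$$
p(\lambda)=\prod_{i=1}^k(1-\lambda/z_i),\qquad b=p(A)^{-1}r.
$$

By partial fractions, the Krylov space $\mathcal K_k(A,b)$ is spanned by the vectors $(A-z_iI)^{-1}r$. It is therefore orthogonal to $r$. Since also $r=p(A)b\in b+A\mathcal K_k(A,b)$, the vector $r$ is the CG residual. ∎

For preconditioned CG, apply the lemma to the symmetrically preconditioned system.

**Lemma A.4.** *Let a program as in section 3.3 evaluate $\eta$ in at most $S$ operations. At almost every input, $\eta$ is differentiable and its gradient can be computed in $O(S+n)$ operations.*

*Proof.* The program has finitely many execution paths. The inputs that follow a given path, with prescribed signs of all computed values, form a semialgebraic set. The boundary of such a set has measure zero [3].

Outside these finitely many boundaries, the path and all signs are locally constant. Every denominator is then nonzero, and the argument of every square root is positive or vanishes identically nearby. Replace the square roots of the second kind by the constant zero. The executed operations now form a composition of smooth functions, and reverse-mode differentiation returns its gradient at a constant multiple of the cost [2, 8]. ∎
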